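\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\D}{\mathfrak{D}}
\newcommand{\eps}{\varepsilon}

\title{A Short Proof of Compatible Generalization Bounds\\ for Deep Residual Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Deep residual networks (ResNets) can be modeled as dynamical systems in discrete or continuous time. Huang, Sun, and Wu recently gave generalization bounds of order $O(1/\sqrt S)$ for both models, where $S$ is the sample size, with a common leading term that does not depend on the depth. We prove their two bounds by one short argument, which follows the second moment of a one-sided Rademacher supremum along the trajectory. This quantity obeys one rule for activations and one for affine maps, and Gr\"onwall's inequality then bounds it in both models at once. No decomposition of the activation, comparison of component hypothesis sets, or discrete-to-continuum limit is needed. The proof covers all Lipschitz activations vanishing at zero and all bounded measurable weights, and it gives an explicit value for the constant in the non-positive refinement term.
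\end{abstract}

\section{Introduction}\label{sec:intro}

Residual connections \cite{he} make it possible to train very deep neural networks. A basic theoretical question is whether the gap between the expected risk and the empirical risk on $S$ samples stays under control as the depth grows.

A standard tool for this question is Rademacher complexity, estimated by removing one layer at a time \cite{nts}. Each removal typically costs a factor $2$. Golowich, Rakhlin, and Shamir \cite{grs} observed that this cost is reduced if the layers are removed inside a convex function, for which they chose the exponential. For ReLU ResNets, Yun, Sra, and Jadbabaie \cite{ysj} and E, Ma, and Wang \cite{emwang} obtained layerwise estimates that are independent of the depth under suitable norm constraints.

In continuous time, E, Ma, and Wu \cite{emwu} bounded the Rademacher complexity of flow-induced function spaces, and Han, Hu, and Long \cite[Section~3.3]{hhl} treated a variant of these spaces, also built on ReLU. Vialard et al.\ \cite[Appendix~B.4]{vialard} considered bounding the complexity of a flow by a time integral of complexities of its vector fields. Other approaches use covering numbers \cite{marion} or Chen--Fliess series \cite{hr}.

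Huang, Sun, and Wu \cite{hsw} gave matching $O(1/\sqrt S)$ bounds for discrete- and continuous-time ResNets with biases, vector outputs, and a broad class of activations. Their proof has three main parts: a refined contraction inequality, an equivalence between the hypothesis sets of different state components, and the convergence of the discrete network to its continuous limit. The purpose of this paper is to prove the same theorems without these three parts. The contributions are the following.
\begin{itemize}
\item[(i)] We apply the idea of \cite{grs} with the convex function $y\mapsto\max\{y,0\}^2$. The resulting complexity is an $L^2$ norm, so it passes through skip connections and time integrals by the triangle inequality. Each weight matrix costs a factor $\sqrt2$, and the two matrices of a block produce exactly the exponent in \cite{hsw}.
\item[(ii)] We write both networks as one integral equation and estimate it once. The two theorems of \cite{hsw} follow, under weaker assumptions and with an explicit refinement term.
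\end{itemize}

Section~\ref{sec:form} fixes the setting. Section~\ref{sec:main} states the results and compares the proof with earlier ones, Section~\ref{sec:proofs} contains the proofs, and Section~\ref{sec:concl} is a brief conclusion. The appendix verifies an example about the constants, which the proofs do not use.

\section{Notations and problem formulation}\label{sec:form}

\subsection{Notations}
We write $y_+=\max\{y,0\}$ and set $1/0=+\infty$. For a matrix, $\|\cdot\|_\infty$ is the operator norm induced by the $l^\infty$ norm, that is, the largest $l^1$ norm of a row. The activation $\psi:\R\to\R$ acts on vectors coordinatewise. The symbols $\eps_s$ and $\eps_{si}$ denote independent uniform signs, $\eps=(\eps_1,\dots,\eps_S)$, and $\E$ is the expectation over the signs. The constants called $\mathrm{Lip}_\psi$ and $B_{\boldsymbol\Theta}$ in \cite{hsw} are written $\lambda$ and $B$, and
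\[
q:=T\lambda B^2,
\]
where $T>0$ is the terminal time.

\subsection{Residual networks as one dynamical system}
For $\xi=(V,W,b,c)\in\R^{m\times n}\times\R^{n\times m}\times\R^m\times\R^n$, let
\[
F(x;\xi)=W\psi(Vx+b)+c .
\]
Let $U\in\R^{n\times n_{\rm d}}$ and $a\in\R^n$. On an input $d\in\R^{n_{\rm d}}$, the discrete-time ResNet with $L$ layers and step $\tau=T/L$ is
\begin{equation}\label{eq:dis}
x^0=\psi(Ud+a),\qquad x^{l+1}=x^l+\tau F(x^l;\Theta^l),\quad 0\le l<L,
\end{equation}
and the continuous-time ResNet is
\begin{equation}\label{eq:con}
x(0)=\psi(Ud+a),\qquad \dot x(t)=F(x(t);\Theta(t)),\quad 0\le t\le T.
\end{equation}
Both have the form
\begin{equation}\label{eq:model}
x(t)=\psi(Ud+a)+\int_0^tF\big(x(\pi(u));\Theta(u)\big)\,du,\qquad 0\le\pi(u)\le u .
\end{equation}
For \eqref{eq:con}, take $\pi(u)=u$. For \eqref{eq:dis}, take $\pi(u)=l\tau$ and $\Theta(u)=\Theta^l$ on $[l\tau,(l+1)\tau)$, so that $x(l\tau)=x^l$. From now on $\pi$ is either of these two maps. When $\psi$ is Lipschitz and $\Theta$ is bounded and measurable, \eqref{eq:model} has a unique solution, which is continuous in $(t,d)$. We denote it by $x(t;d;\theta)$, where $\theta=(U,a,\Theta)$.

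\subsection{The generalization problem}
Let $\mathcal S=\{(d_s,g_s)\}_{s=1}^S$ be drawn i.i.d.\ from a distribution $\D$ on $\R^{n_{\rm d}}\times\R^n$, and let $\ell:\R^n\times\R^n\to[0,\infty)$ be a loss. We want to bound the generalization gap
\[
GE_{\mathcal S}(\theta)=\int\ell\big(x(T;d;\theta),g\big)\,\mathrm d\D(d,g)-\frac1S\sum_{s=1}^S\ell\big(x(T;d_s;\theta),g_s\big)
\]
uniformly over a nonempty parameter set $\Omega$.

\section{Main results}\label{sec:main}

We first define the quantity that is propagated through the network.

\begin{definition}\label{def:N}
A \emph{family} $f$ is a bounded collection of vectors $f_s(j)\in\R^p$, where $1\le s\le S$ and $j$ ranges over a nonempty index set. Writing $f_{s,i}(j)$ for the coordinates, we set
\[
Z_f(\eps)=\sup_j\max_{1\le i\le p}\Big(\frac1{\sqrt S}\sum_{s=1}^S\eps_sf_{s,i}(j)\Big)_+,
\qquad N(f)=\big(\E Z_f^2\big)^{1/2}.
\]
\end{definition}

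Adding an index on which $f$ does not depend leaves $N(f)$ unchanged. We need only the following two rules.

\begin{proposition}\label{prop:rules}
Let $f$ be a family.
\begin{itemize}
\item[(i)] If $\psi$ is $\lambda$-Lipschitz and $\psi(0)=0$, then $N(\psi(f))\le\lambda N(f)$.
\item[(ii)] If the matrices $A(j)$ and vectors $b(j)$ satisfy $\|A(j)\|_\infty,\|b(j)\|_\infty\le B$, then the family $A(j)f_s(j)+b(j)$ satisfies $N(Af+b)\le\sqrt2\,B\,N(f)+B$.
\end{itemize}
\end{proposition}
\begin{proof}
See Section~\ref{sec:pf-prop}.
\end{proof}

\begin{remark}
Part (i) is a case of the contraction principle of Ledoux and Talagrand \cite[Eq.~(4.20)]{lt}. This case was also used by Vardi, Shamir, and Srebro \cite[Appendix~A.7]{vss} for networks with one hidden layer. We include a proof, which adds one convexity step to the first-moment argument of Meir and Zhang \cite{mz}.
\end{remark}

We work under the following assumptions.
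\begin{itemize}
\item[$(A_1)$] (Data) On the support of $\D$, $\|d\|_2+\|g\|_2\le B_\D$.
\item[$(A_2)$] (Parameters) For every $\theta\in\Omega$, the map $\Theta=(V,W,b,c)$ is measurable, and each of $U$, $a$, $V(t)$, $W(t)$, $b(t)$, $c(t)$ has $\|\cdot\|_\infty$ norm at most $B$ for all $t$.
\item[$(A_3)$] (Activation) $\psi$ is $\lambda$-Lipschitz and $\psi(0)=0$.
\item[$(A_4)$] (Loss) $\ell$ is continuous, and $|\ell(x,g)-\ell(\tilde x,g)|\le\kappa(x,\tilde x,g)\|x-\tilde x\|_2$ for a continuous function $\kappa\ge0$.
\end{itemize}
Let $B_\ell$ and $K$ be any upper bounds for $\ell(x,g)$ and $\kappa(x,\tilde x,g)$, respectively, when $(d,g)$ lies in the support of $\D$ and $x,\tilde x$ are network outputs at $d$. By \eqref{eq:state} below, for a given loss they can be chosen to depend only on $T,B_\D,B,\lambda$. The same values then serve for every depth and for continuous time.

\begin{remark}\label{rem:assump}
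The assumptions of \cite{hsw} imply $(A_1)$--$(A_4)$. That paper additionally requires the continuous-time weights to be continuous and bounded in $\mathcal H^1$. It also takes $\psi$ in the class $\mathscr A(\R)$ of functions
\[
\psi(y)=\phi_1(y-\alpha)-\phi_2(-y-\beta),\qquad\alpha,\beta\ge0,
\]
with $\phi_1,\phi_2$ nondecreasing, Lipschitz, and zero on $(-\infty,0]$. Such a $\psi$ satisfies $(A_3)$ with $\lambda=\max\{\mathrm{Lip}_{\phi_1},\mathrm{Lip}_{\phi_2}\}$.
\end{remark}

\begin{theorem}[Generalization bound for discrete- and continuous-time ResNets]\label{thm:main}
Assume $(A_1)$--$(A_4)$, and consider either \eqref{eq:dis}, with any $L\ge1$, or \eqref{eq:con}. For every $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{eq:main}
\sup_{\theta\in\Omega}GE_{\mathcal S}(\theta)\le2\sqrt2\,nKB\,\frac{M_*}{\sqrt S}+4B_\ell\sqrt{\frac{2\log(4/\delta)}S},
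\end{equation}
where
\[
M_*=\lambda(B_\D+1)e^{2q}+T(1+\sqrt2\lambda B)\frac{e^{2q}+1}2 .
\]
\end{theorem}
\begin{proof}
See Section~\ref{sec:pf-thm}.
\end{proof}

To state the results of \cite{hsw}, let $\psi\in\mathscr A(\R)$, put $\gamma=\mathrm{Lip}_{\phi_1}\alpha+\mathrm{Lip}_{\phi_2}\beta$, and define
\[
M=\Big(\lambda B_\D\sqrt{2\log(2n_{\rm d})}+1+T(1+2\lambda B)\Big)e^{2q},\qquad
C_{\max}=\min\Big\{\sqrt S\,\frac{1+2\lambda B}{2\gamma},\,S\Big\}.
\]
The two main theorems of \cite[Section~3]{hsw}, one for \eqref{eq:dis} and one for \eqref{eq:con}, assert the following. There are constants $B_\kappa,B_\ell$, depending on $T,B_\D,B,\lambda$ but not on $L$, and some $C\in[0,C_{\max}]$, which may depend on the sample and the depth, such that for every $\delta\in(0,1)$, with probability at least $1-\delta$,
\begin{equation}\label{eq:hsw}
\sup_{\theta\in\Omega}GE_{\mathcal S}(\theta)\le2\sqrt2\,nB_\kappa B\Big(\frac M{\sqrt S}-\frac{\gamma e^{q}TC}S\Big)+4B_\ell\sqrt{\frac{2\log(4/\delta)}S}.
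\end{equation}

\begin{corollary}[The bounds of Huang, Sun, and Wu]\label{cor:hsw}
Assume $(A_1)$--$(A_4)$ with $\psi\in\mathscr A(\R)$. For both \eqref{eq:dis} and \eqref{eq:con}, the bound \eqref{eq:hsw} holds with
\[
B_\kappa=\max\{1,\lambda\}K,\qquad C=\min\{1,2q\}\,C_{\max}.
\]
If this $B_\kappa$ is doubled, it holds for every $C\in[0,C_{\max}]$.
\end{corollary}
\begin{proof}
See Section~\ref{sec:pf-cor}.
\end{proof}

\begin{remark}
The statements in \cite{hsw} allow $C=0$. The value above is positive when $q>0$, is the largest admissible value when $q\ge1/2$, and depends on neither the drawn sample nor the depth. It comes from the integration in Gr\"onwall's inequality, so we do not interpret it as a benefit of the thresholds $\alpha,\beta$.
\end{remark}

For $\lambda\le1$, which includes ReLU, leaky ReLU, tanh, and soft thresholding, $B_\kappa$ is just the bound $K$ on $\kappa$. For $\lambda>1$ we use the dependence of $B_\kappa$ on $\lambda$ that the statements in \cite{hsw} permit. The proof given there takes $B_\kappa=K$ throughout, but drops a factor $\lambda$ from the bias term of the input layer. The next example shows that some factor depending on $\lambda$ is necessary.

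\begin{example}\label{ex}
For every $S$ there is an instance of the setting of \cite{hsw} with $n=B=1$, $K=2\pi$, $B_\ell=2$, and $M<39$, in which $\sup_\theta GE_{\mathcal S}(\theta)\ge1/2$ for every sample. Hence \eqref{eq:hsw} cannot hold in general with $B_\kappa$ equal to an absolute constant times $K$ and $B_\ell$ equal to the maximum of the loss.
\end{example}
\begin{proof}
See Appendix~\ref{app}.
\end{proof}

\begin{remark}\label{rem:compare}
We compare the proof with earlier ones.
\begin{itemize}
\item[(i)] The refined contraction inequality of \cite[Section~4.1]{hsw} treats nine pairs of regions and passes to a limit over approximate maximizers. Here the classical principle suffices. The induction over permuted parameters in \cite[Section~4.2]{hsw} is not needed, because the coordinate $i$ is inside the supremum defining $Z_f$. The continuous-time proof in \cite[Section~4.3]{hsw} uses Morrey's inequality, a convergence estimate for the Euler scheme, and a subsequence of depths. Equation \eqref{eq:model} replaces all three. The two general results quoted in Section~\ref{sec:pf-thm} are quoted for the same purpose in \cite{hsw}.
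\item[(ii)] Propagating a complexity along layers or along time is the method of \cite{ysj,emwang,emwu,hhl,vialard}, and we do not claim it as new. Those works concern other hypothesis classes. In the present setting, a direct first-moment argument pays a factor $2$ either at both matrices of a block, which gives $e^{4q}$, or at every activation, which doubles the contribution of the input layer. In \cite{hsw} the factor is paid at $W$ and not at $V$. That step is valid for a symmetric class of states, but fails, for example, for ReLU with $S=n=1$ and $l=0$. With second moments, $U$, $V$, and $W$ are handled by the same rule, and no symmetry is required.
\end{itemize}
\end{remark}

\section{Proofs}\label{sec:proofs}

\subsection{Proof of Proposition~\ref{prop:rules}}\label{sec:pf-prop}

\begin{proof}
(i) Absorbing the coordinate $i$ into the index $j$, we may assume that $f$ is scalar. Let $G(y)=(y_+)^2$, so that $SZ_f^2=G\big(\sup_j\sum_s\eps_sf_s(j)\big)$.

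Given bounded real collections $(w_j)$ and $(z_j)$, let $P_1\ge P_2$ be the two numbers $\sup_j(w_j\pm\psi(z_j))$, and let $Q_1\ge Q_2$ be the two numbers $\sup_j(w_j\pm\lambda z_j)$. Then
\begin{align*}
P_1&=\sup_j\big(w_j+|\psi(z_j)|\big)\le\sup_j\big(w_j+\lambda|z_j|\big)=Q_1,\\
P_1+P_2&\le\sup_{j,j'}\big(w_j+w_{j'}+\lambda|z_j-z_{j'}|\big)=Q_1+Q_2,
\end{align*}
where the last equality uses the symmetry between $j$ and $j'$. Thus $\eta:=Q_1-P_1\ge0$ and $P_2-\eta\le Q_2$. Since $G$ is convex and nondecreasing,
\[
G(P_1)+G(P_2)\le G(P_1+\eta)+G(P_2-\eta)\le G(Q_1)+G(Q_2).
\]
Now start from $\E G\big(\sup_j\sum_s\eps_s\psi(f_s(j))\big)$. For $s=1,\dots,S$ in turn, condition on the signs other than $\eps_s$, take $z_j=f_s(j)$, and let $w_j$ be the sum of the other terms. By the last display, replacing $\psi(f_s(j))$ with $\lambda f_s(j)$ does not decrease the expectation. After $S$ replacements we obtain $N(\psi(f))^2\le\lambda^2N(f)^2$.

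(ii) We have $\sup_j\|S^{-1/2}\sum_s\eps_sf_s(j)\|_\infty=\max\{Z_f(\eps),Z_f(-\eps)\}$. Therefore
\[
Z_{Af+b}(\eps)\le B\big(Z_f(\eps)^2+Z_f(-\eps)^2\big)^{1/2}+\frac B{\sqrt S}\Big|\sum_s\eps_s\Big|.
\]
The two terms on the right have $L^2$ norms $\sqrt2BN(f)$ and $B$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:pf-thm}

We quote two standard results about general function classes.
\begin{itemize}
\item[(R1)] \cite[Theorem~26.5]{ssbd} Let $\mathcal H$ be a class of functions bounded in absolute value by $B_\ell$, and let $z_1,\dots,z_S$ be i.i.d.\ with law $\D$. With probability at least $1-\delta$,
\[
\sup_{h\in\mathcal H}\Big(\int h\,\mathrm d\D-\frac1S\sum_sh(z_s)\Big)\le\frac2S\,\E\sup_{h\in\mathcal H}\sum_s\eps_sh(z_s)+4B_\ell\sqrt{\frac{2\log(4/\delta)}S}.
\]
\item[(R2)] \cite[Theorem~3 of the arXiv version]{maurer} Let $h_s(j)\in\R$ and $f_s(j)\in\R^n$ be bounded, with $|h_s(j)-h_s(j')|\le K\|f_s(j)-f_s(j')\|_2$ for all $s,j,j'$. Then
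\[
\E\sup_j\sum_s\eps_sh_s(j)\le\sqrt2K\,\E\sup_j\sum_{s,i}\eps_{si}f_{s,i}(j).
\]
\end{itemize}
We need them only for countable classes. Indeed, the outputs and losses are continuous functions on the compact support of $\D$, so the suprema can be restricted to a countable uniformly dense subclass.

We use Gr\"onwall's inequality in the following form.

\begin{lemma}\label{lem:gronwall}
Let $k,h\ge0$, and let $r:[0,T]\to[0,\infty)$ be continuous with $r(t)\le\rho+\int_0^t\big(kr(\pi(u))+h\big)\,du$ for all $t$. Then
\[
\max_{0\le t\le T}r(t)\le\rho e^{kT}+hT\,\frac{e^{kT}+1}2 .
\]
\end{lemma}
\begin{proof}
The right-hand side $y(t)$ of the hypothesis is nondecreasing, so $r(\pi(u))\le y(\pi(u))\le y(u)$, and $y'\le ky+h$ almost everywhere. Hence $r(t)\le y(T)\le\rho e^{kT}+h\int_0^Te^{ku}\,du$. By convexity, the integral is at most $T(e^{kT}+1)/2$.
\end{proof}

Put $\rho=\lambda B(B_\D+1)$. For inputs from the support of $\D$ we have $\|x(0)\|_\infty\le\rho$, and $\|F(x;\Theta(u))\|_\infty\le\lambda B^2\|x\|_\infty+\lambda B^2+B$. The lemma gives
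\begin{equation}\label{eq:state}
\|x(t;d;\theta)\|_\infty\le\big(\rho+T(\lambda B^2+B)\big)e^{q}.
\end{equation}
By \eqref{eq:model}, the states are therefore also Lipschitz in $t$, uniformly in $\theta$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix a sample in the support of $\D$. Let $X(t)$ be the family $x(t;d_s;\theta)$ indexed by $\theta\in\Omega$, and let $r(t)=N(X(t))$.

\emph{Step 1: the input layer.} Regard $d=(d_s)$ as a family that does not depend on the index. Rademacher sums are symmetric, so
\[
N(d)^2\le\frac1S\sum_i\E\Big(\sum_s\eps_sd_{s,i}\Big)_+^2=\frac1{2S}\sum_s\|d_s\|_2^2\le\frac{B_\D^2}2 .
\]
Proposition~\ref{prop:rules} gives $r(0)\le\lambda(\sqrt2BN(d)+B)\le\rho$.

\emph{Step 2: the dynamics.} Let $Y(t)$ be the family $F(x(t;d_s;\theta);\xi)$ indexed by $(\theta,\xi)$, where $\xi=(V,W,b,c)$ ranges over all quadruples whose four members have $\|\cdot\|_\infty$ norm at most $B$. Applying parts (ii), (i), and (ii) of Proposition~\ref{prop:rules} gives
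\[
N(Y(t))\le\sqrt2B\lambda\big(\sqrt2B\,r(t)+B\big)+B=2\lambda B^2r(t)+B(1+\sqrt2\lambda B).
\]
Both $Z_{X(t)}$ and $Z_{Y(t)}$ are continuous in $t$, because the states are uniformly Lipschitz in $t$. Each $\Theta(u)$ is an admissible $\xi$, so \eqref{eq:model} yields, for every choice of signs,
\[
Z_{X(t)}\le Z_{X(0)}+\int_0^tZ_{Y(\pi(u))}\,du .
\]
Taking $L^2$ norms and using the triangle inequality, we get
\[
r(t)\le\rho+\int_0^t\Big(2\lambda B^2r(\pi(u))+B(1+\sqrt2\lambda B)\Big)\,du .
\]
By Lemma~\ref{lem:gronwall}, $r(T)\le BM_*$.

\emph{Step 3: the loss.} Apply (R2) using $(A_4)$, and bound the $n$ coordinates separately:
\[
\E\sup_\theta\sum_s\eps_s\,\ell\big(x(T;d_s;\theta),g_s\big)
\le\sqrt2K\sum_{i=1}^n\E\sup_\theta\sum_s\eps_{si}\,x_i(T;d_s;\theta)
\le\sqrt2Kn\sqrt S\;\E Z_{X(T)} .
\]
Since $\E Z_{X(T)}\le r(T)\le BM_*$, (R1) gives \eqref{eq:main}.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:hsw}}\label{sec:pf-cor}

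\begin{proof}
Let $H=T(1+2\lambda B)/2$ and
\[
M'=M-H(e^{2q}-1)=\Big(\lambda B_\D\sqrt{2\log(2n_{\rm d})}+1\Big)e^{2q}+H(e^{2q}+1).
\]
Since $2\log(2n_{\rm d})\ge1$, a termwise comparison gives $M_*\le\max\{1,\lambda\}M'$. The definition of $C_{\max}$ gives $\gamma TC_{\max}/\sqrt S\le H$.

If $C\le2qC_{\max}$, then $q\le\sinh q$ implies
\[
\gamma e^qTC/\sqrt S\le2qe^qH\le(e^{2q}-1)H .
\]
So the expression in parentheses in \eqref{eq:hsw} is at least $M'/\sqrt S$, and \eqref{eq:main} implies \eqref{eq:hsw} with $B_\kappa=\max\{1,\lambda\}K$.

For any $C\le C_{\max}$ we have $\gamma e^qTC/\sqrt S\le e^qH\le M/2$. The same expression is then at least $M'/(2\sqrt S)$, which proves the second claim.
\end{proof}

\section{Conclusion}\label{sec:concl}

The compatible generalization bounds of \cite{hsw} follow from the usual growth estimate for a differential equation, carried out with the complexity $N$ in place of the norm of the state. The discrete- and continuous-time bounds agree because the estimate uses nothing about the time discretization except $\pi(u)\le u$. Neither regularity of the weights in time nor monotonicity of the activation plays a role.

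\appendix
\section{Proof of Example~\ref{ex}}\label{app}

\begin{proof}
In this appendix, as in Example~\ref{ex}, $\pi$ is the usual constant. Take $n=n_{\rm d}=m=B=1$, $\lambda=6^S$, $T=B_\D=1/\lambda$, and $\psi(y)=\lambda y$, which lies in $\mathscr A(\R)$. Then $q=1$ and $M\le(\sqrt{2\log2}+4)e^2<39$. Let $d=0$, let $g$ be uniform on $[0,1/\lambda]$, and set
\[
\ell(x,g)=1-\cos(2\pi\lambda gx),\qquad\kappa(x,\tilde x,g)=2\pi\lambda|g| .
\]
We may take $B_\ell=2$ and $K=2\pi$.

For an integer $1\le k\le\lambda$, choose $a=k/\lambda$ and let all other parameters vanish. This choice is admissible in both models of \cite{hsw}. The output is the constant $k$, and the expected risk is $1$.

Given a sample, consider the $6^S+1$ points $(j\lambda g_s)_{s\le S}$ modulo $1$, for $0\le j\le6^S$. Partition $[0,1)^S$ into $6^S$ cubes of side $1/6$. Two of the points lie in the same cube (Dirichlet's argument). The difference of their indices is an integer $1\le k\le\lambda$ for which every $k\lambda g_s$ is within $1/6$ of an integer. The empirical risk of the output $k$ is then at most $1-\cos(\pi/3)=1/2$, so its gap is at least $1/2$. On the other hand, if $B_\kappa$ is a fixed multiple of $K$ and $\delta$ is fixed, the right-hand side of \eqref{eq:hsw} is $O(1/\sqrt S)$.
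\end{proof}

\end{document}
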